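# Private-Hash Sketches Simulate Every Protocol for Aggregate Statistics on Data Sets with Large Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several organizations hold sets of users and want an aggregate statistic of their joint data. Choi, Dachman-Soled, Kulkarni and Yerukhimovich showed that one solution, the LogLog sketch with a private hash, is differentially private without noise. We ask what arbitrary interactive protocols can do. Our setting is a constant number of organizations whose Venn regions each contain $\Theta(n)$ users.

We first show that the transcript of *every* protocol with $c\le n/\mathrm{polylog}(n/\delta)$ bits, run on privately hashed identifiers, is $(\epsilon,\delta)$-differentially private when the set sizes are public. Here $\epsilon=\sqrt c\cdot\mathrm{polylog}(n/\delta)/n$. Our main theorem is that the entire transcript can be sampled, within statistical distance $\delta$, from the set sizes and a non-interactive mergeable sketch of $c\cdot\mathrm{polylog}(n/\delta)$ bits. The sampler need not be efficient.

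Finally, we consider estimates that reveal nothing beyond the statistic itself. For every homogeneous, sensitivity-one function $F$ of a constant number of distinct counts of order $n$, we give nearly matching bounds on the communication needed for leakage $\delta\ge n^{-1/2}$. It is essentially the square of the degree needed to approximate $F$ within $\delta$ by a polynomial.

**Keywords:** differential privacy, sketching algorithms, secure approximation, communication complexity

## 1 Introduction

Organizations that serve overlapping populations often need statistics of their combined data. The relays of the Tor network, for instance, would like to know how many distinct clients they serve in a day, or on the busiest day of a week. Exact answers need communication linear in the data. One therefore settles for an estimate, and must then ask what the estimate reveals.

Choi et al. [5] approached this problem through mergeable sketches. They proved that the LogLog sketch is differentially private (DP) without noise when its hash function is private. The reason is that its distribution then depends only on the number of distinct users, and does so smoothly. They went on to treat public hashes and other mergeable sketches by adding noise inside a secure multi-party computation (MPC).

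A sketch is a very special kind of protocol, and this leads to our question:

> *Is the privacy of LogLog a feature of that sketch, or of low communication itself? Can an interactive protocol for an aggregate statistic produce any output distribution that a private-hash sketch of similar size cannot?*

**Insufficiency of accuracy bounds.** Interaction is known not to improve the accuracy of distinct counting substantially [3]. This does not answer the question, because privacy concerns the whole output distribution, including events of very small probability. A protocol could be no more accurate than a sketch and still leak something that the sketch hides, or hide something that the sketch leaks.

**Our approach.** We study the probability of an arbitrary set of transcripts as a function of the Venn diagram of the inputs. For a $c$-bit protocol, we show that on a scale of about $n/\sqrt c$ this function is close to a polynomial of logarithmic degree. We also show that it cannot grow by more than a constant factor on that scale. A sample of about $c$ users locates the Venn diagram to the same precision. The first property gives an almost unbiased estimate of the transcript distribution. The second makes that estimate almost nonnegative, so that we can sample from it.

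### 1.1 Our Contribution

Call an input *regular* if each allowed region of its Venn diagram contains $\Theta(n)$ users (Definition 3.1). The number of organizations is constant, and each may attach a constant-size attribute to its users. The notation $\tilde O$ hides powers of $\log(n/\delta)$.

**DP of every protocol.** On regular, privately hashed inputs, every protocol with $c\le n/\mathrm{polylog}(n/\delta)$ bits has an $(\tilde O(\sqrt c/n),\delta)$-DP transcript (Theorem 4.3). The guarantee is for replacing a user, against an observer who does not know the hash.

**A universal sketch.** On the same inputs, the transcript of every $c$-bit protocol can be simulated from the local set sizes and a coordinated sample of $\tilde O(c)$ users (Theorem 5.1). The simulation error may be negligible. Hence the output distribution of any protocol for an aggregate statistic is reproduced by one standard mergeable sketch, with polylogarithmic overhead in size. Only the evaluation of the sketch depends on the protocol, and it may be inefficient. Both theorems fail without regularity.

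**The cost of secure approximation.** For homogeneous, sensitivity-one functions $F$ of several distinct counts, we bound the cost of leakage $\delta\ge n^{-1/2}$ from both sides by the squared approximate degree of $F$ (Theorems 6.1 and 6.2). The bounds agree up to logarithmic factors in the cost and leakage, and constants in the range of the counts. Only the counts need to be $\Theta(n)$ here.

In particular, polynomially small leakage is possible with communication $n^\eta$, for every $\eta>0$, exactly when $F$ is infinitely differentiable. The larger of two daily counts needs nearly linear communication at negligible leakage, although it is cheap to release with DP.

### 1.2 Organization

Section 2 discusses related work, and Section 3 gives definitions. Section 4 proves DP without noise, Section 5 gives the simulation, and Section 6 treats secure approximation. We conclude in Section 7. The longer proofs are in the appendices.

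## 2 Background and Related Work

### 2.1 DP of Sketches

Smith, Song and Thakurta [22] proved noise-free privacy for the Flajolet–Martin sketch. Dickens, Thaler and Ting [6] extended this to all hash-based, order-invariant cardinality estimators, with $\epsilon\approx k/n$ for a $k$-bit sketch. These results and [5] protect against adding or removing a user, and need no condition on overlaps. They apply to specific families of sketches, whereas Theorem 4.3 places no condition on the protocol beyond its length. General transformations that add noise to an approximation appear in [2, 24].

### 2.2 Secure Statistics

**Secure approximation.** Feigenbaum et al. [7] required an estimate to reveal no more than the exact answer. Indyk and Woodruff [17] achieved this for Euclidean distance with polylogarithmic communication, and Woodruff [26] did so for approximable sums of nonnegative coordinate-wise terms. Negative results were known for NP-hard functions [15] and for heavy hitters [23]. We know of no earlier characterization of the trade-off between leakage and communication for a class of statistics.

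**Techniques that we borrow.** Turning an unbiased estimate into coins of known bias follows [17]. Taylor estimators built from independent copies are used by Ganguly [8]. The link between smoothness and the number of samples needed to simulate a coin is due to Nacu and Peres [19] and Holtz, Nazarov and Peres [16]. Homomorphic encryption is used for sublinear secure sampling in [4].

### 2.3 Background on Communication

Chakrabarti and Regev [3] proved the optimal Gap-Hamming lower bound. Their inequality comparing correlations $\rho$, $0$ and $-\rho$ is the precursor of our Lemma A.2. Rao and Yehudayoff [20] proved Fourier decay for inner products on large rectangles, which is the phenomenon used in Lemma A.3. We derive the forms we need from Beckner's inequality [1].

Hadar et al. [14] showed that $c$ interactive bits estimate a correlation no better than $O(c)$ samples do. Girish et al. [12] bounded the first two Fourier levels of protocols. Razborov [21] approximated symmetrized acceptance probabilities by polynomials of degree $O(c)$, even for quantum protocols. Our tight classical bounds need degree $\tilde O(\sqrt c)$.

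Ghazi, Kamath and Sudan [10] characterized two-party permutation-invariant Boolean functions up to polynomial factors. Li, Nguyen and Woodruff [18] showed that linear sketches are universal for turnstile streams. These structure theorems preserve correctness. Theorem 5.1 preserves the distribution of the transcript.

## 3 Definitions and Preliminaries

**Inputs and profiles.** There are $N$ parties, a finite universe $U$ of identifiers, and a finite alphabet $\Sigma\ni0$. Party $P_i$ holds $D_i:U\to\Sigma$, where $0$ means "absent". For plain sets, $\Sigma=\{0,1\}$.

The *local histogram* of $P_i$ counts each symbol in $D_i$. For a set it amounts to the size. The *profile* $v$ of an input $D$ is its Venn diagram:
$$v_a=|\{e\in U:(D_1(e),\dots,D_N(e))=a\}|,\qquad a\in\Sigma^N.$$

Fix a family $\mathcal A\subseteq\Sigma^N$ of *allowed regions* that is closed under replacing coordinates by $0$. For example, it may contain all regions, or those shared by at most three parties.

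**Definition 3.1.** *Fix $\beta\in(0,1)$. An input or profile is* regular *if $v_a=0$ for $a\notin\mathcal A$, $v_a\ge\beta n$ for $a\in\mathcal A$, and $v_a\le n$ for $a\ne0$.*

The universe may be arbitrarily large. Constants may depend on $N,\Sigma,\beta$, but not on $U$. We assume that $n$ is sufficiently large and that error parameters $\delta$ are at most $1/100$. We put
$$L=\lceil C_0\ln(n/\delta)\rceil$$
for a sufficiently large constant $C_0$. Vector norms are $\ell_\infty$ unless marked otherwise.

**Protocols.** A *$c$-bit protocol* uses finitely many coins and sends at most $c$ bits in total on every input. We use only the following consequence: for fixed coins there are at most $2^c$ message sequences, and the inputs producing each one form a product set. The *transcript* consists of all coins and messages, and it determines the output.

**Private hashing.** To run a protocol on *privately hashed* inputs, relabel $U$ by a uniformly random permutation, common to all parties and omitted from the transcript. The transcript distribution then depends only on the profile. We denote it by $T(v)$.

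**Differential privacy.** Two inputs are *neighbors* if one party exchanges its entries at two identifiers. For sets, it replaces one user by another. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP on regular inputs if, for all regular neighbors $D,D'$ and all events $E$,
$$\Pr[\mathcal M(D')\in E]\le e^\epsilon\Pr[\mathcal M(D)\in E]+\delta .$$

**The sampling sketch.** We use coordinated sampling [11]. A *batch* of rate $q$ uses a fresh random hash $h:U\to[0,1]$. Each party keeps its nonzero entries with $h(e)\le q$, and sketches are merged by union. Identifiers can be shortened to $O(L)$ bits by hashing, with collision probability at most $\delta$.

For $a\ne0$, let $\hat v_a$ be the number of sampled identifiers in region $a$, divided by $q$. This estimate is unbiased. If $v_a,t\le n$, the Chernoff bound gives
$$\Pr[|\hat v_a-v_a|>t]\le2e^{-qt^2/(3n)}.\tag{1}$$

### 3.1 Analytic Tools

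**Fact 3.2** (Beckner [1]). *Let $1<p\le2$ and $\omega=\pm i\sqrt{p-1}$. For $g:\{\pm1\}^m\to\mathbb C$, define $T_\omega g(x)=\mathbb E_y[g(y)\prod_j(1+\omega x_jy_j)]$. Under the uniform measure, $\|T_\omega g\|_{p/(p-1)}\le\|g\|_p$.*

**Fact 3.3** (see [25]). *Let a polynomial $P$ of degree $k$ satisfy $|P|\le1$ on $[-\sigma,\sigma]$. Then $|P'(x)|\le k^2/\sigma$ on this interval (Markov), and $|P'(x)|\le k/(\sigma-|x|)$ in its interior (Bernstein).*

**Fact 3.4** (Jackson and Bernstein; see [25]). *Let $e_k$ be the least uniform error of a polynomial of degree $k$ for a function on a box.*

- *For Lipschitz functions, $e_k=O(1/k)$. For $|x|$ on $[-1,1]$, $e_k=\Theta(1/k)$.*
- *For functions that are $C^\infty$ near the box, $e_k=O(k^{-j})$ for every $j$. Conversely, such decay implies that the function is $C^\infty$ in the interior.*

Let $B=[-\sigma,\sigma]^r$ and $\|P\|_B=\max_B|P|$. Write $\nabla^jP(u)[\xi_1,\dots,\xi_j]$ for the iterated directional derivative. If $P$ has degree at most $k$, Markov's inequality bounds its partial derivatives of order $j$ on $B$ by $(k^2/\sigma)^j\|P\|_B$. Therefore, for $u\in B$ and $\|\xi_j\|\le\tau:=\sigma/(100rk^2)$,
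$$\sum_{j=1}^k\frac{|\nabla^jP(u)[\xi_1,\dots,\xi_j]|}{j!}\le\frac{\|P\|_B}{50}.\tag{2}$$

## 4 DP Without Noise

**Moves between profiles.** Let $a$ be an allowed region with at least two nonzero coordinates. Split it into $a'$, which keeps only the first nonzero coordinate, and $a''$, which keeps the others. With $e_a$ denoting a unit vector, the *move*
$$e_a+e_0-e_{a'}-e_{a''}$$
preserves all local histograms. Let the moves be the columns $M_1,\dots,M_r$ of a matrix $M$. We assume $r\ge1$, since otherwise the histograms determine the profile and our claims are trivial.

**Lemma 4.1.** *There is an integer linear map $\Lambda$, reading only coordinates $a\ne0$, with the following property. If profiles $v,v^0$ supported on $\mathcal A$ have the same local histograms, then $v=v^0+M\Lambda(v-v^0)$.*

*Proof.* Process the regions in decreasing order of their number of nonzero coordinates. For each region with at least two, subtract the multiple of its move that cancels its entry in the remaining difference. These multiples define $\Lambda$. What remains is supported on regions with at most one nonzero coordinate and has zero local histograms, so it is zero. □

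Fix a regular profile $v^0$. For a set $E$ of transcripts and an integer vector $s$ with $\|s\|\le\beta n/(2r)$, let
$$h_E(s)=\Pr[T(v^0+Ms)\in E].$$
The next proposition is the source of both DP and simulation.

**Proposition 4.2.** *Let $L\le c\le n/(CL^6)$ for a sufficiently large constant $C$. There are $k=\Theta(L)$ and $\sigma=\Theta(n/\sqrt{cL})$, with $\tau=\sigma/(100rk^2)\ge\sqrt{nL}$, such that the following holds. For every $c$-bit protocol and regular $v^0$, there are real polynomials $P_E$ of degree at most $k$, additive over disjoint events $E$, satisfying*

1. *$|P_E(s)-h_E(s)|\le2\delta$ at all integer points of $B=[-\sigma,\sigma]^r$;*
2. *$\|P_E\|_B\le3h_E(0)+18\delta$.*

The proof is in Appendices A and B. The idea is to build the input from gadgets, each of which performs a move when two privately held bits are both true. Beckner's inequality then controls the protocol at an imaginary correlation between those bits. One consequence is Fourier decay, which gives item 1. Another is a one-sided bound on the second derivative of the log-probability, which gives item 2.

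**Theorem 4.3.** *Let $L\le c\le n/(CL^6)$. The transcript of any $c$-bit protocol run on privately hashed inputs is $(\epsilon,\delta)$-DP on regular inputs, with $\epsilon=O(\sqrt c\,L^{5/2}/n)$.*

*Proof.* By Lemma 4.1, regular neighbors have profiles $v^0$ and $v^0+Ms$ with $\|s\|=O(1)$. Proposition 4.2 and Markov's inequality give
$$h_E(s)\le h_E(0)+4\delta+O(k^2/\sigma)\,(3h_E(0)+18\delta).$$
We have $k^2/\sigma=O(\sqrt cL^{5/2}/n)$. Rescaling $\delta$ by a constant finishes the proof. □

For $\delta\le n^{-2}$, this value of $\epsilon$ is optimal up to powers of $L$. Indeed, sampling with $c$ bits estimates an overlap within $\tilde O(n/\sqrt c)$, and group privacy then forces $\epsilon=\tilde\Omega(\sqrt c/n)$.

## 5 Replacing a Protocol by a Sketch

We can now state our main result.

**Theorem 5.1.** *For every $c$-bit protocol with $c\ge L$, there are a sampling sketch and a randomized map $\mathsf{Sim}$, not necessarily efficient, such that on every regular input with profile $v$:*

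1. *Size: The sketch holds $O(cL^7)$ identifiers in expectation.*
2. *Simulation: Given the merged sketch and the local histograms, $\mathsf{Sim}$ produces an output within statistical distance $\delta$ of $T(v)$.*

The simulator is shown in Figure 1. The distribution in item 2 is over both the hashes of the sketch and the coins of $\mathsf{Sim}$.

> **Parameters:** $k,\tau$ from Proposition 4.2, and $q=\min(1,C_1nL/\tau^2)$ for a large constant $C_1$.
>
> **Input:** The local histograms, and estimates $\hat v^{(0)},\dots,\hat v^{(k)}$ from independent batches of rate $q$.
>
> 1. Among regular profiles with these histograms, choose $v^0$ closest to $\hat v^{(0)}$ on the coordinates $a\neq0$. Let $P_E$ be its polynomials.
> 2. For $j=1,\dots,k$, set $\xi_j=\Lambda(\hat v^{(j)}-v^0)$. If $\|\xi_j\|>\tau$, reset $\xi_j=0$.
> 3. Form the signed measure on transcripts
> $$Y(E)=\sum_{j=0}^k\frac1{j!}\nabla^jP_E(0)[\xi_1,\dots,\xi_j].$$
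> 4. Output a sample from the normalized positive part of $Y$.

**Fig. 1.** The simulator.

*Proof.* If $c>n/(CL^6)$, use one batch of rate $1$. It holds $O(cL^6)$ identifiers and determines $v$, so $T(v)$ can be sampled exactly. Otherwise use Figure 1. The expected size is $O(kqn)=O(cL^7)$.

*The measure $Y$ is almost a distribution.* By (2) and Proposition 4.2, every event satisfies
$$Y(E)\ge h_E(0)-2\delta-\frac{3h_E(0)+18\delta}{50}\ge-3\delta.$$
So the negative part of $Y$ has mass at most $3\delta$.

Let $\Omega$ be the set of all transcripts. The polynomial $P_\Omega-1$ has absolute value at most $2\delta$ at the integer points of $B$. Every point of $B$ is within distance $1\le\tau$ of such a point. Thus (2) gives $\|P_\Omega-1\|_B\le2\delta+\|P_\Omega-1\|_B/50$, so this norm is at most $3\delta$. Applying (2) again gives $|Y(\Omega)-1|\le4\delta$. Hence step 4 assigns probability $Y(E)\pm O(\delta)$ to every event $E$.

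*The measure $Y$ is almost unbiased.* By (1), each batch is within $\tau/(3\|\Lambda\|)$ of $v$ on all coordinates $a\ne0$, except with probability $\delta/n^3$. Condition on a batch $0$ with this property. Since $v$ is a candidate in step 1, the integer vector $s=\Lambda(v-v^0)$ satisfies $\|s\|\le2\tau/3$. By Lemma 4.1, $v=v^0+Ms$.

Before resetting, $\xi_j$ has mean $s$ and norm $O(n/q)=O(n^2)$. It is reset with probability at most $\delta/n^3$. The vectors $\xi_j$ are therefore independent with a common mean $\bar\xi\in B$ satisfying $\|\bar\xi-s\|=O(\delta/n)$. Multilinearity, Taylor's formula and Markov's inequality give
$$\mathbb E\,Y(E)=P_E(\bar\xi)=P_E(s)\pm O(\delta)=\Pr[T(v)\in E]\pm O(\delta).$$
Rescaling $\delta$ finishes the proof. □

**Corollary 5.2.** *Let $f$ be any function of the profile, and let $c\ge L$. Suppose that, on every regular input $D$, the output of a $c$-bit protocol is within statistical distance $\delta'$ of a distribution $\mathcal S(f(D))$. Then the local histograms and a sampling sketch of expected size $O(cL^7)$ yield an output within $\delta'+\delta$ of $\mathcal S(f(D))$ on these inputs.*

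*Proof.* Relabeling preserves $f$ and regularity, so private hashing preserves the hypothesis. Apply Theorem 5.1 and read the output from the transcript. □

The same argument preserves, up to $\delta$, the worst-case success probability for any notion of accuracy that depends only on the profile.

**Necessity of the assumptions.** The simulator needs the histograms, because a party can announce its own. Regularity cannot simply be dropped either. A short fingerprint distinguishes two equal sets from two sets that differ in one replacement. This violates the conclusion of Theorem 4.3, and a sample needs $\Omega(n)$ identifiers to notice the difference.

## 6 Secure Approximation of Aggregate Counts

On regular inputs, Corollary 5.2 reduces secure approximation to a question about samples. We now find its cost explicitly for a natural class of statistics, without assuming regularity.

**The statistics.** Each of $N\ge2$ parties holds $d$ sets, for example one per day, where $d$ is constant and $n\le|U|\le\mathrm{poly}(n)$. Let $\nu_\ell$ be the size of the union on day $\ell$. Let $\mathcal I_\beta$ be the set of inputs with $\nu\in[\beta n,n]^d$.

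Fix $F:(0,\infty)^d\to(0,\infty)$ satisfying
$$F(tu)=tF(u)\quad(t>0),\qquad|F(u)-F(u')|\le\|u-u'\|_1 .$$
The exact statistic is $f(D)=\lfloor F(\nu)\rfloor$. Examples are the average, root-mean-square, median and peak daily count. Let $\deg_\beta(F,\delta)$ be the least degree of a polynomial within $\delta$ of $F$ on $[\beta,1]^d$.

**Accuracy and leakage.** For a constant $R>1$, a protocol *$R$-approximates* $F$ if its output $z$ lies in $[F(\nu)/R,RF(\nu)]$ with probability at least $3/4$. It has *leakage* at most $\delta$ if, for every threshold $z_0$, there is a function $g$ such that
$$|\Pr[z>z_0]-g(D_1,f(D))|\le\delta$$
on all inputs under consideration. Constants may now depend on $F$ and $R$.

This requirement is deliberately weak. It follows whenever the output can be simulated with error $\delta$ from $P_1$'s input and the exact answer, even against efficient non-uniform tests only. The following lower bound therefore holds under any cryptographic assumption.

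**Theorem 6.1.** *For all $F,\beta,R$ there are $\gamma,C>0$ such that the following holds for $\delta\ge n^{-1/2}$. Any $c$-bit protocol that $R$-approximates $F$ on $\mathcal I_\gamma$ with leakage $\delta$ satisfies*
$$c\ge\frac{\deg_\beta(F,\,C\delta\log n)^2}{C\log^2n}.$$

**Theorem 6.2.** *For all $F,\beta,R$ there is $\delta_0>0$ such that the following holds for $1/n\le\delta\le\delta_0$, with $K=\deg_{\beta/4}(F,\delta)$.*

1. *A sampling sketch of $O(K^2\log^3n)$ bits $R$-approximates $F$ on $\mathcal I_\beta$. Its output is within statistical distance $O(\delta)$ of a distribution determined by $f(D)$.*
2. *Assume fully homomorphic encryption and oblivious transfer, with security parameter $\lambda$ and $n\le\mathrm{poly}(\lambda)$. Then this estimate can be computed by polynomial-size circuits with communication $K^2\mathrm{poly}(\lambda)$. The output and the view of any proper semi-honest coalition can be jointly simulated from its inputs and $f(D)$, with computational error $O(\delta)+\mathsf{negl}(\lambda)$.*

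The proofs are in Appendices C and D.

**Corollary 6.3.** *For every $R>1$, the following are equivalent.*

1. *$F$ is $C^\infty$.*
2. *There is $\zeta>0$ such that, for all $\beta,\eta\in(0,1)$, the function $F$ can be $R$-approximated on $\mathcal I_\beta$ with communication $O(n^\eta)$ and leakage $O(n^{-\zeta})$.*

*Proof.* If $F$ is $C^\infty$, Fact 3.4 gives $\deg_{\beta/4}(F,1/n)=n^{o(1)}$. Apply the first part of Theorem 6.2.

Conversely, we may assume $\zeta<1/2$. For all $\beta,\eta$ and all large $n$, Theorem 6.1 gives $\deg_\beta(F,n^{-\zeta/2})\le n^\eta$. The approximation error therefore decays faster than every power of the degree. Fact 3.4 and homogeneity show that $F$ is $C^\infty$. □

**Example: the peak count.** Let $F(u)=\max(u_1,u_2)$. Along a segment crossing the diagonal, $F$ is an affine function plus an absolute value. Thus $\deg_\beta(F,\delta)=\Theta(1/\delta)$ for small $\delta$, and leakage $\delta\ge n^{-1/2}$ costs $\tilde\Theta(\delta^{-2})$ bits. Negligible leakage costs $\Omega(n/\log^4n)$ bits, for any constant approximation factor. In contrast, the framework of [5] releases this statistic with DP at a cost essentially independent of $n$.

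## 7 Conclusion and Future Work

On regular inputs, noise-free privacy under a private hash follows from low communication alone. One mergeable sketch reproduces every protocol's transcript distribution with polylogarithmic overhead. For homogeneous functions of distinct counts, polynomial approximation governs the cost of revealing nothing beyond the answer.

Several questions remain open. Our constants depend on the number of parties, and we have not optimized the powers of $L$. We do not know whether the simulator can be made efficient for every efficient protocol. For inputs with small Venn regions, it would be interesting to know whether sampling together with fingerprinting is universal.

## A Three Lemmas on Rectangles

Call $A:\{\pm1\}^m\times\{\pm1\}^m\to[0,1]$ *$c$-simple* if it is an average of indicators of sets, each a disjoint union of at most $2^c$ rectangles. Fixing coordinates and taking averages preserve this property. Expectations in this appendix are over uniform bits.

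**Lemma A.1.** *Let $A$ be $c$-simple with mean $\mu$. Let $z\in[-1,1]$ and $\alpha=z^2/(1+z^2)$. For functions $\chi,\psi$ of modulus one,*
$$\Big|\mathbb E\Big[A(x,y)\chi(x)\psi(y)\prod_j(1+izx_jy_j)\Big]\Big|\le2^{c\alpha}\mu^{1-\alpha}.$$

*Proof.* The case $z=0$ is immediate. Otherwise put $p=1+z^2$. For one rectangle of measure $\mu'$, Hölder's inequality and Fact 3.2 give the bound $(\mu')^{1/p}=(\mu')^{1-\alpha}$. Sum over at most $2^c$ rectangles and then average, using concavity of $t^{1-\alpha}$ both times. □

### A.1 Stability of Small Probabilities

**Lemma A.2.** *Let $A$ be $c$-simple, and let $\mu(\rho)=\mathbb E[A\prod_j(1+\rho x_jy_j)]$ be its mean on $\rho$-correlated inputs. On $[-1/4,1/4]$, the function $\min(-\ln\mu,L)$ is Lipschitz with constant $5\sqrt{L(c+L)}$.*

*Proof.* Assume $A\not\equiv0$, so that $\phi=-\ln\mu$ is finite and nonnegative on $(-1,1)$. For $|\rho|,|t|\le1/2$, put $z=t/(1-|\rho|)$ and write
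$$1+(\rho+it)xy=|\rho|(1+\operatorname{sgn}(\rho)xy)+(1-|\rho|)(1+izxy).$$
Expanding the product amounts to fixing each coordinate, with probability $|\rho|$, to a uniform pair with $xy=\operatorname{sgn}\rho$. The restricted functions are $c$-simple, and their means average to $\mu(\rho)$. Lemma A.1, concavity and $\alpha\le4t^2$ give
$$|\mu(\rho+it)|\le\mu(\rho)\,\big(2^c/\mu(\rho)\big)^{4t^2}.$$
On the other hand, $\ln|\mu(\rho+it)|=-\phi(\rho)+\phi''(\rho)t^2/2+o(t^2)$. Letting $t\to0$ yields
$$\phi''\le8(c+\phi)\quad\text{on }[-1/2,1/2].$$

Put $W=c+L$. Suppose that $|\rho_0|\le1/4$, $\phi(\rho_0)\le L$ and $\phi'(\rho_0)<-5\sqrt{LW}$. Let $\eta=\frac14\sqrt{L/W}$. As long as $\phi\le L$, we have $\phi''\le8W$. Since $8W\eta=2\sqrt{LW}$, the function keeps decreasing throughout $[\rho_0,\rho_0+\eta]$. Consequently
$$\phi(\rho_0+\eta)<L-5\sqrt{LW}\,\eta+4W\eta^2=0,$$
a contradiction. The case of a positive derivative is symmetric. □

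### A.2 Approximation by Polynomials

Fix constants $r$ and $\gamma\le1$, and let $L\le c\le\gamma n/84$. Put $m=42c$, and let $w$ be the largest power of two with $84cw\le\gamma n$.

For each direction $\ell\in[r]$ and each weight $b\in\{1,2,4,\dots,w\}$, take a *block* of $m$ pairs of bits $(x,y)$. Fix an operation $\circ$, either AND or OR, with values in $\{0,1\}$ and with $+1$ read as true. Let $S_\ell$ be the sum of $b\cdot(x\circ y)$ over all pairs in direction $\ell$. Then $0\le S_\ell\le\gamma n$.

**Lemma A.3.** *Let $J\subset\mathbb Z^r$ with $|J|\le n^r$. For $j\in J$, let $A_j(x,y)$ be $c$-simple in each block whenever the other blocks are fixed. Put $A_j=0$ for $j\notin J$, and define*
$$H(s)=\mathbb E\,A_{s-S(x,y)}(x,y).$$
*For every radius $\sigma'$ there is a real polynomial $P$ of degree $O(L+\sigma'\sqrt{cL}/n)$, depending linearly on $(A_j)$, such that $|H(s)-P(s)|\le2\delta$ at all integer points with $\|s\|\le\sigma'$.*

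*Proof.* For $\theta\in[-\pi,\pi]^r$, we have
$$\hat H(\theta):=\sum_sH(s)e^{i\theta\cdot s}=\sum_{j\in J}e^{i\theta\cdot j}\,\mathbb E[A_je^{i\theta\cdot S}].$$
Choose $\ell$ with $|\theta_\ell|=\|\theta\|$, and the largest weight $b$ with $b|\theta_\ell|\le\pi$. Then $t=b|\theta_\ell|/4$ satisfies
$$\tfrac14\min(1,w\|\theta\|)\le t\le\pi/4.$$

Fix all blocks except $(\ell,b)$. AND equals $(1+x+y+xy)/4$, and OR equals $(3+x+y-xy)/4$. Hence
$$e^{i\theta\cdot S}=\chi(x)\psi(y)\cos^m t\,\prod_{p=1}^m(1\pm i\tan t\cdot x_py_p)$$
with $|\chi|=|\psi|=1$. Apply Lemma A.1, in which $\alpha=\sin^2t$. Using $\sin t\ge0.9t$, we obtain
$$|\hat H(\theta)|\le n^r2^{c\sin^2t}\cos^mt\le n^re^{-20c\sin^2t}\le n^re^{-c\min(1,w\|\theta\|)^2}.$$

Let $\theta_0=\sqrt{L/c}/w=O(\sqrt{cL}/n)$. In the inversion formula
$$H(s)=(2\pi)^{-r}\int\hat H(\theta)e^{-i\theta\cdot s}\,d\theta,$$
the region $\|\theta\|>\theta_0$ contributes at most $n^re^{-L}\le\delta$. On the remaining region, replace $e^{-i\theta\cdot s}$ by its Taylor polynomial of degree $k=\lceil L+e^2r\theta_0\sigma'\rceil$. For $\|s\|\le\sigma'$, the added error is at most
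$$n^r\frac{(r\theta_0\sigma')^{k+1}}{(k+1)!}\le n^re^{-k}\le\delta.$$
Let $P$ be the real part of the resulting polynomial. □

## B Proof of Proposition 4.2

Put
$$\gamma=\frac{\beta}{6r},\qquad\sigma=\frac{\gamma n}{100r\sqrt{cL}},\qquad J=\{j\in\mathbb Z^r:\|j\|\le2\gamma n\}.$$

**The gadget.** Consider the move $M_\ell$ of a region $a$, split into $a'$ and $a''$. Its gadget uses three identifiers and two bits.

- The party owning $a'$ puts its symbol on the first identifier if $x$ is true, and on the second otherwise.
- The other parties put the symbols of $a''$ on the first identifier if $y$ is true, and on the third otherwise.

All other entries of the triple are zero. Its profile is $e_{a'}+e_{a''}+e_0+(x\wedge y)M_\ell$. A gadget of weight $b$ consists of $b$ triples sharing the same bits.

Take gadgets of total weight at most $\gamma n$ in each direction, and let $S_\ell$ be the weighted sum of ANDs in direction $\ell$. For any $j\in J$, we can fill the remaining identifiers, independently of the bits, so that the whole profile is $v^0+M(j+S)$. Indeed, the number of filler identifiers needed in each allowed region is at least $\beta n-3r\gamma n>0$.

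The probability of $E$ on this input is
$$A_j(x,y)=h_E(j+S(x,y)).$$
Within one direction, the bits $x$ affect one party and the bits $y$ affect only the others. After fixing the permutation, the coins and all bits outside a block, $E$ is thus a disjoint union of at most $2^c$ rectangles. So $A_j$ is $c$-simple in each block.

**Showing item 1.** Use the blocks of Lemma A.3. For $\|s\|\le\gamma n$ we always have $s-S\in J$, so $H(s)=h_E(s)$. The lemma, with radius $2\sigma$, gives a polynomial $P=P_E$ of degree at most $k=\Theta(L)$. It is additive in $E$, and it is within $2\delta$ of $h_E$ at the integer points of $2B$.

Since $\tau=\Theta(n/(\sqrt cL^{5/2}))$, the assumption $n\ge CcL^6$ gives $\tau\ge\sqrt{nL}$.

**Showing item 2.** Now use one block of $m'=4\lfloor\gamma n/4\rfloor\ge\gamma n/2$ gadgets of weight one in each direction, and take $j_\ell=-m'/4$. For $u\in B$, give the pairs in direction $\ell$ correlation $\rho_\ell=4u_\ell/m'$. Each AND then has mean $(1+\rho_\ell)/4$, so $Z=j+S$ has mean $u$. Define $\bar h(u)=\mathbb E\,h_E(Z)$.

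We have $|\rho_\ell|\le8/(100r\sqrt{cL})$. Apply Lemma A.2 one direction at a time. The quantity $\min(-\ln\bar h,L)$ changes by at most $0.4\sqrt2<\ln2$ between $0$ and $u$. Therefore
$$\bar h(u)\le2\bar h(0)+2\delta.\tag{3}$$

By Hoeffding's inequality, $\|Z-u\|\le\sqrt{nL}\le\tau$ except with probability $\delta$. In that case $Z\in2B$, and (2) gives $|h_E(Z)-P(u)|\le2\delta+\|P\|_B/50$. In the exceptional case the difference is at most $1+\|P\|_B$. Hence
$$|\bar h(u)-P(u)|\le3\delta+\|P\|_B/20.\tag{4}$$

Use (4) at $u$, then (3), then (4) at $0$, and finally item 1. This gives
$$\|P\|_B\le2h_E(0)+15\delta+\tfrac3{20}\|P\|_B,$$
which implies item 2. □

## C Proof of Theorem 6.1

Let $F_-$ and $F_+$ be the minimum and maximum of $F$ on $[\beta,1]^d$. Put
$$s_1=F_-/4,\qquad s_0=s_1/(4R^2),\qquad t_0=s_0/F_+,\qquad\gamma=t_0\beta/2.$$

**A threshold test.** Run the protocol $\Theta(\log n)$ times, and accept if most outputs exceed $2Rs_0n$. This is a $c'$-bit protocol with $c'=\Theta(c\log n)$. On $\mathcal I_\gamma$, its acceptance probability is

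- at most $1/n$ when $F(\nu)\le2s_0n$;
- at least $1-1/n$ when $F(\nu)>s_1n/2$;
- within $O(\delta\log n)$ of a function of $(D_1,f(D))$ with values in $[0,1]$.

We will apply Lemma A.3 with $r=d$, error parameter $1/n$ and radius $n$, enlarging $c'$ by a constant factor if needed so that $c'\ge L$. The resulting degree bound is $k=\Theta(\sqrt c\log n)$. It suffices to approximate $F$ within $O(\delta\log n)$ by a polynomial of degree $k$.

Fix a small constant $\eta>0$. If $k>\eta\sqrt n$, then $k>\eta/\delta$ and Fact 3.4 already supplies the polynomial. So assume $k\le\eta\sqrt n$. This ensures $c'\le\gamma n/84$ and $dk^2\le n/2$.

**A polynomial for the test.** Use Lemma A.3 with OR. A pair of weight $b$ in direction $\ell$ stands for $b$ identifiers on day $\ell$. Party $P_1$ holds them if $x$ is true, and $P_2$ holds them if $y$ is true. For $j\in J=\{0,\dots,\lfloor n/2\rfloor\}^d$, give $P_2$ another $j_\ell$ identifiers on day $\ell$. The other parties hold nothing. Then $\nu=S+j$. Let $A_j$ be the acceptance probability.

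For integer $\nu\in[\gamma n,n/2]^d$ we always have $\nu-S\in J$. Thus $H(\nu)$ averages over inputs with counts exactly $\nu$. The distribution of $D_1$ in this average does not depend on $\nu$. Hence, for some function $g$ with values in $[0,1]$,
$$H(\nu)=g(\lfloor F(\nu)\rfloor)\pm O(\delta\log n).$$

The lemma gives a polynomial $P$ within $2/n$ of $H$ at the integer points of $[-n,n]^d$. By Markov's inequality, its supremum on this box satisfies $\|P\|\le2+(dk^2/n)\|P\|$, so $\|P\|\le4$. By Bernstein's inequality, its partial derivatives on $[0,n/2]^d$ are $O(k/n)=O(\delta)$.

**Passing to real points.** Let $u\in[2\gamma,1/4]^d$. Round the two points
$$\Big(1\pm\frac{d+1}{nF(u)}\Big)nu$$
to integer points. They are within $O(1)$ of $nu$, and their $F$-values lie on opposite sides of $nF(u)$. Along a shortest lattice path between them, $\lfloor F\rfloor$ changes by at most one per step. So some integer $\nu$ within $O(1)$ of $nu$ has $\lfloor F(\nu)\rfloor=\lfloor nF(u)\rfloor$.

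Define $G(s)=0$ for $s\le s_0$, $G(s)=1$ for $s\ge s_1$, and $G(s)=g(\lfloor ns\rfloor)$ in between. The three properties of the test now give
$$P(nu)=G(F(u))\pm O(\delta\log n)\quad\text{on }[2\gamma,1/4]^d.\tag{5}$$

**Recovering $F$.** Let $\kappa=\int_0^\infty G(s)s^{-2}ds$, so that $1/s_1\le\kappa\le1/s_0$. For $u\in[\beta,1]^d$ we have $t_0F(u)\le s_0$ and $F(u)/4\ge s_1$. By homogeneity,
$$\int_{t_0}^{1/4}G(F(tu))\frac{dt}{t^2}=F(u)\int_{t_0F(u)}^{F(u)/4}G(s)\frac{ds}{s^2}=\kappa F(u)-4.$$
Every point $tu$ here lies in the range of (5). Therefore
$$u\mapsto\frac1\kappa\Big(4+\int_{t_0}^{1/4}P(ntu)\frac{dt}{t^2}\Big)$$
is a polynomial of degree at most $k$ within $O(\delta\log n)$ of $F$ on $[\beta,1]^d$. □

## D Proof of Theorem 6.2

Let $Q$ have degree $K$ and be within $\delta$ of $F$ on $[\beta/4,1]^d$. Let $F_-,F_+$ now be the extremes of $F$ on this box. For small $\delta_0$ we have $\delta\le F_-/2$ and $K\ge1$. By Fact 3.4, $K=O(n)$.

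**Bounding derivatives.** Apply Bernstein's inequality $j$ times, shrinking the box by $\beta/(12j)$ on every side each time. Since $j^j\le e^jj!$, there is a constant $C_2$ such that, for $u_0\in[\beta/3,3/4]^d$ and $\|\xi_i\|\le\eta/K$,
$$\frac1{j!}|\nabla^jQ(u_0)[\xi_1,\dots,\xi_j]|\le2F_+(C_2\eta)^j.\tag{6}$$
Choose a constant $\eta\le\beta/6$ with $C_2\eta\le F_-/(8F_+)$.

**One coin.** Put $u=\nu/(2n)\in[\beta/2,1/2]^d$ and $k=\lceil\log_2n\rceil$. Take $k+1$ batches of rate $\min(1,CK^2\log n/n)$. They give unbiased estimates $u_0,\dots,u_k$ of $u$. By the Chernoff bound, each is within $\eta/(2K)$ of $u$ except with probability $n^{-4}$.

Set $\xi_j=u_j-u_0$, reset to zero if its norm exceeds $\eta/K$. Compute
$$Y=\sum_{j=0}^k\frac1{j!}\nabla^jQ(u_0)[\xi_1,\dots,\xi_j],$$
and toss a coin with bias $Y/(2F_+)$, clipped to $[0,1]$.

Condition on an accurate $u_0$. By (6), $|Y-Q(u_0)|\le F_-/2$, so no clipping occurs. The $\xi_j$ are independent with common mean $\bar\xi=u-u_0\pm O(1/n)$. Thus $\mathbb EY$ is the order-$k$ Taylor expansion of $Q(u_0+\bar\xi)$ about $u_0$. By (6), its remainder is $O(1/n)$. It follows that $\mathbb EY=F(u)\pm O(\delta)$, and the coin has overall bias
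$$\frac{f(D)}{4nF_+}\pm O(\delta).$$

**The estimate.** Toss a large constant number of such coins independently, and output $4nF_+$ times the fraction of heads. The output is within $O(\delta)$ of a scaled binomial distribution determined by $f(D)$. The bias is bounded below by a positive constant, so Chebyshev's inequality gives an $R$-approximation when $\delta_0$ is small.

There are $O(\log n)$ batches. Each can be cut off at $O(K^2\log n)$ identifiers of $O(\log n)$ bits, at a total additional error of $O(1/n)$. This proves the first part.

**Keeping the hash private.** We combine homomorphic encryption [9] with generic MPC [13].

1. An MPC generates encryption keys and a key for a pseudorandom function. It publishes the public key and an encryption of the function key, and distributes additive shares of the secret key.
2. Each party homomorphically computes its sketch, padded to a fixed length, using the pseudorandom function as the hash.
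3. An MPC takes these ciphertexts and the key shares. It publishes fresh encryptions of the sketches and of the random bits needed for the coin tosses.
4. The parties homomorphically evaluate the estimator, and an MPC decrypts the result.

The estimator has a polynomial-size circuit, with $Q$ built in to sufficient precision. Each MPC circuit has size at most $\mathrm{poly}(\lambda)$ times the sketch length. The communication is therefore $K^2\mathrm{poly}(\lambda)$.

Replace the MPC calls by their ideal functionalities. A proper coalition then receives a public key, uniform shares, fresh encryptions and the output. By correctness of the encryption, the output can be computed from the inputs, the function key and the random bits, without the secret key. Semantic security thus lets us replace all published plaintexts by zeros.

The function key now affects only the output, so we may replace the pseudorandom function by a random one. By the first part, we may then sample the output from $f(D)$ alone, with error $O(\delta)$. The resulting experiment is the required simulator. □
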